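# Continuum Transformers Beat Operator Gradient Descent, but Their Optimal Rate Needs Exponential Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum transformers can learn operators in context by running gradient descent in an operator RKHS. Mishra, Patel and Tewari, who exhibited this mechanism, argued that it reaches the Bayes predictor at infinite depth and is recovered by pre-training. We determine how well any choice of their trainable parameters can do at depth $m$. We use their linear kernel with Gaussian inputs and output eigenvalues of order $j^{-\alpha}$, and write $\zeta=1-1/\alpha$. Operator gradient descent with the best step sizes has excess risk $\Theta(m^{-\zeta})$. The infimum over all query and key operators is $m^{-(\alpha+2)\zeta+o(1)}$, so the optimal exponent is more than three times larger. No discretization of subexponential size reaches it: the query-key rank required is $\exp(m^{1+o(1)})$, however smooth the inputs are. For inputs with rapidly decaying spectrum, pre-training by gradient flow needs doubly exponential time to reach it.

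## 1 Introduction

Much of the theory of in-context learning identifies the forward pass of a transformer with an optimization algorithm [1, 2]. Mishra, Patel and Tewari [3] carried this program to continuum transformers [4], whose tokens are functions. They showed that each layer can take a step of operator gradient descent. They then studied the infinite-depth limit and the stationary points of the pre-training loss.

These results give no rate, and they do not compare gradient descent with the other networks available to pre-training. Both questions change character in function space. The Gram operator is compact, so there is no condition number to govern convergence. Also, every input has infinitely many coordinates that carry almost no information about the labels.

We show that these coordinates are a computational resource, and that the optimal network needs exponentially many of them. Our contributions are:

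- Proving that operator gradient descent cannot be accelerated by any step-size schedule, and that its risk diverges for every fixed nonzero step (Theorem 3.2).
- Determining the optimal depth exponent of the pre-training problem of [3], by a construction inside the same single-head architecture (Theorem 3.3).
- Proving a lower bound for all query and key operators of a given rank (Theorem 3.4), showing that it is sharp up to logarithms for long contexts (Proposition 3.5), and deducing a lower bound on training time (Corollary 3.6).

## 2 Background

### 2.1 Continuum Transformers

Let $\mathcal X$ be a real, separable, infinite-dimensional Hilbert space, and let $\kappa$ be an operator-valued kernel on it. A prompt consists of examples $(f^{(i)},u^{(i)})$, $i\le n$, and a query $f^{(n+1)}$.

The pre-training problem of [3, Theorem 3.6] has arbitrary bounded query and key operators, and value operators $\mathrm{diag}(0,-r_\ell I)$ with $r_\ell\in\mathbb R$. Starting from $u_0^{(i)}=u^{(i)}$ for $i\le n$ and $u_0^{(n+1)}=0$, the layers compute

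$$u^{(i)}_{\ell+1}=u^{(i)}_\ell-r_\ell\sum_{j=1}^n\kappa\big(\mathcal W_{q,\ell}f^{(i)},\mathcal W_{k,\ell}f^{(j)}\big)u^{(j)}_\ell,\qquad 0\le \ell<m. \tag{1}$$

The prediction is $-u_m^{(n+1)}$, and the loss is $L=\mathbb E\|u_m^{(n+1)}+u^{(n+1)}\|^2$.

### 2.2 Operator Gradient Descent and Whitening

Two parameter choices are studied in [3]. Identity queries and keys give operator gradient descent. Queries and keys proportional to $\Sigma^{-1/2}$, which whiten the inputs, form the family in their stationarity theorem.

Neither analysis gives quantitative information in infinite dimensions. The proof of their Proposition 3.3 uses $\|I-\delta\hat{\mathbb K}\|<1$, which is impossible when the covariance $\hat{\mathbb K}$ is compact. Their Assumption 3.4 makes the law of the whitened input invariant under all unitaries. The coordinates of such a Hilbert-space vector are identically distributed and tend to zero, so the vector vanishes. We therefore work directly with Gaussian random fields, as their experiments do.

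## 3 Theoretical Characterization

### 3.1 In-Context Learning Model

The inputs are independent $\mathcal N(0,\Sigma)$ vectors. The covariance $\Sigma$ is injective and trace class, with decreasing eigenvalues $\sigma_i$ and orthonormal eigenvectors $\phi_i$. Put

$$\sigma_{>N}=\sum_{i>N}\sigma_i,\qquad \Sigma_N^{-1}=\sum_{i\le N}\sigma_i^{-1}\phi_i\otimes\phi_i .$$

Given the inputs, the labels are centered and jointly Gaussian with covariance kernel

$$\kappa(f,f')=\langle f,f'\rangle\,T .$$

The attention uses the same kernel. Among the kernels tested in [3], this is the one that satisfies their Assumption 3.5.

**Assumption 3.1.** The operator $T$ is compact and positive semidefinite. Its distinct nonzero eigenvalues $\tau_1>\tau_2>\cdots$ have bounded multiplicities $\mu_j$, and $\tau_j-\tau_{j+1}\asymp j^{-\alpha-1}$ for some $\alpha>1$.

Thus $\tau_j\asymp j^{-\alpha}$. We set $\zeta=1-1/\alpha$.

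The network depends on its parameters only through $A_\ell=r_\ell\mathcal W_{q,\ell}^*\mathcal W_{k,\ell}$. We say it has *resolution $N$* if every $A_\ell$ has rank at most $N$. This includes queries or keys that retain $N$ real Fourier modes.

Let $\mathcal E$ be the loss minus the Bayes risk. Let $\mathcal E^*(m,N)$ be its infimum at depth $m\ge2$ and resolution $N\le\infty$. Constants may depend on $\Sigma$, $T$ and $n$ unless we say otherwise.

### 3.2 Operator Gradient Descent Cannot Be Accelerated

Gradient descent is the case $A_\ell=r_\ell I$. On a fixed quadratic, a good schedule doubles the convergence exponent [5]. Here one schedule must serve all prompts, whose Gram matrices are unbounded, and the gain disappears. The proof is in Appendix B.

**Theorem 3.2.** *Over networks with $A_\ell=r_\ell I$, we have $\inf\mathcal E\asymp m^{-\zeta}$. If $r_\ell=r\ne0$ is fixed, then $\mathcal E\to\infty$ as $m\to\infty$.*

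### 3.3 The Optimal Transformer Is Polynomially Faster

The scores of $\Sigma_N^{-1}/N$ converge to $\delta_{ij}$ as $N\to\infty$. In the limit each example attends only to itself. This lets a layer apply $I-bT$ to the labels without multiplying by the random Gram matrix. We combine these layers with gradient layers to invert $T$ and the Gram matrix separately.

The difficulty is that (1) has no spare memory. Each layer overwrites the labels, and the multiplier accumulated on them is always a product of real linear factors. Our construction produces large unwanted terms and makes them cancel through a hypergeometric identity. It is given in Appendix D.

**Theorem 3.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\ge m^{C_\varepsilon m}$,*

$$c\,m^{-(\alpha+2)\zeta}\le\mathcal E^*(m,\infty)\le\mathcal E^*(m,N)\le C_\varepsilon\, m^{-(\alpha+2)\zeta+\varepsilon}.$$

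Gradient descent therefore needs $m^{\alpha+2-o(1)}$ layers to match the best network with $m$ layers.

### 3.4 The Optimal Rate Requires Exponential Resolution

Multiplying the inputs by $\sqrt\rho$ has the same effect on (1) as multiplying $T$ by $\rho$. At finite resolution, the amplitude of the visible coordinates is a chi-square variable, so the spectrum of $T$ is seen at a slightly random scale. We prove that exploiting $k$ individual eigenvalues requires this scale to be fixed to within $e^{-ck}$. The proof is in Appendix C.

**Theorem 3.4.** *There is $c>0$, depending only on $\Sigma$ and $T$, such that for all $m,n$ and $N\le\infty$,*

$$\mathcal E^*(m,N)\ge c\,\big(m^2\min\{m,\log(2nmN)\}^{\alpha}\big)^{-\zeta}.$$

The case $N=\infty$ is the lower bound of Theorem 3.3. For fixed $n$, the two theorems show that resolution $\exp(m^{1+o(1)})$ is necessary and sufficient for the optimal exponent. This holds for every $\Sigma$, however quickly its eigenvalues decay.

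Whitening attains the bound when the context is long. It learns almost nothing when the resolution far exceeds the context length. The remaining proofs are in Appendix E.

**Proposition 3.5.** *Consider networks with $A_\ell=r_\ell\Sigma_N^{-1}$.*

*(a) At every depth, $L\ge(1-n/N)\,\mathbb E\|u^{(n+1)}\|^2$.*

*(b) If $2\le k\le m/2$ is an integer and $n\ge(m+N)k^{Ck}$, then some such network has*
$$L\le C\big[(m^2k^\alpha)^{-\zeta}+\sigma_{>N}\big].$$
*Here $C$ depends only on $\Sigma$ and $T$.*

Suppose $\sigma_{>N}$ decays at least polynomially. Take $N$ to be a large power of $m$, and take the smallest $n$ allowed in (b). Then Theorem 3.4 is attained within a factor $O((\log m)^{\alpha-1})$ for every $k$ in this range.

### 3.5 Pre-Training Needs Doubly Exponential Time

For smooth inputs, high resolution requires large weights, and gradient flow acquires large weights slowly.

**Corollary 3.6.** *Suppose $\sigma_i\le C\exp(-ci^\gamma)$ for some $\gamma>0$. If $\|A_\ell\|\le B$ for all $\ell$, with $B\ge3$, then*

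$$\mathcal E\ge c\,\big(m^2(\log m+\log\log B)^\alpha\big)^{-\zeta}.$$

*Consider any gradient flow of $L$ in $(r_\ell,\mathcal W_{q,\ell},\mathcal W_{k,\ell})$, for the Euclidean and Hilbert–Schmidt metrics, whose initial parameters have operator norms at most $m$. At time $t\ge3$ it satisfies the same bound with $t$ in place of $B$.*

Reaching the optimal exponent thus takes time at least $\exp\exp(m^{1-o(1)})$.

## 4 Related Works

The model and the questions come from [3], which extends the finite-dimensional results of [1, 2]. The closest depth lower bound is due to Gatmiry et al. [6]. They use input rescaling to prove an $\Omega(\sqrt{\text{condition number}})$ bound for restricted linear attention, with an adversarial scale. We use the same homogeneity. Our distribution is fixed, however, and its scale fluctuations vanish as the resolution grows, so their obstruction disappears in the continuum. Other depth laws for in-context regression [7, 8] and constructions for kernel regression [9] concern finite-dimensional tokens.

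The exponents $\zeta$, $2\zeta$ and $(\alpha+2)\zeta$ are known for a fixed quadratic with a power-law spectrum. Velikanov and Yarotsky [5], building on Nemirovsky–Polyak and Hanke, obtain them for constant steps, scheduled steps and conjugate gradients, respectively. The case $N=\infty$ of Theorem 3.4 is a version of their lower bound. Their upper bound does not apply here, since conjugate gradients uses memory and data-dependent steps, and (1) has neither.

Polynomials that are small near each eigenvalue appear in Greenbaum's analysis of rounding errors [10]. Musco, Musco and Sidford [11] proved degree lower bounds for them on a constructed spectrum. Lemma C.1 is a weighted result of this kind for power laws, and uses Ingham's products of sinc functions [12]. The fact that many weak coordinates add a multiple of the identity to a Gram matrix is familiar from benign overfitting [13].

## 5 Worked Example

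Let $T$ be convolution with the periodized Laplace kernel on the circle, the one-dimensional analogue of a kernel used in [3]. Then $\alpha=2$. For a fixed context length, the results give:

| Parameters | Excess risk at depth $m$ |
|---|---|
| Gradient descent, fixed nonzero step | tends to infinity |
| Gradient descent, best schedule | $\Theta(m^{-1/2})$ |
| Any network of polynomial resolution | $\Omega(1/(m\log m))$ |
| Infimum over all resolutions | $m^{-2+o(1)}$ |

## 6 Discussion

Operator gradient descent is polynomially far from minimizing the pre-training objective of [3]. That objective is in turn polynomially far from all its discretizations of polynomial size, even though the architecture is defined independently of any grid.

Our lower bounds use the scalar value operators of that objective. An unrestricted value operator could invert $T$ directly on many modes, which suggests training those operators too. The construction is asymptotic and is not meant as a practical algorithm. We do not know whether its factor $m^\varepsilon$ can be removed, or whether Theorem 3.4 is sharp at intermediate resolutions when $n$ stays fixed.

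## Appendix A. Preliminaries

Assumption 3.1 gives, for all $\delta>0$,

$$\sum_j\mu_j\min(\tau_j,\delta)\le C\delta^\zeta. \tag{2}$$

Let $F:\mathbb R^n\to\mathcal X$ have columns $f^{(1)},\dots,f^{(n)}$, and let $\Pi$ project onto its range. Layer $\ell$ has an $(n+1)\times n$ *score matrix* with entries $\langle f^{(i)},A_\ell f^{(j)}\rangle$. Denote its first $n$ rows by $S_\ell$ and its last row by $s_\ell^\top$.

Along an eigenvector of $T$ with eigenvalue $\tau$, the prediction combines the $n$ labels with coefficients

$$\mathbf c(\tau)^\top=\sum_{\ell<m}\tau s_\ell^\top(I-\tau S_{\ell-1})\cdots(I-\tau S_0). \tag{3}$$

Given the inputs, the mean squared error in that direction is $\tau\|f^{(n+1)}-F\mathbf c(\tau)\|^2$. The Bayes predictor replaces $F\mathbf c(\tau)$ by $\Pi f^{(n+1)}$. Hence

$$\mathcal E=\sum_j\mu_j\tau_j\,\mathbb E\big\|\Pi f^{(n+1)}-F\mathbf c(\tau_j)\big\|^2. \tag{4}$$

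These formulas hold for any scores that depend only on the inputs.

An *ideal network* is built from layers $\mathrm{grad}(a)$, with scores $a\langle f^{(i)},f^{(j)}\rangle$, and layers $\mathrm{self}(b)$, with scores $b\delta_{ij}$. It multiplies the context labels by $V(\tau,F^*F)$ and has $F\mathbf c(\tau)=Y(\tau,FF^*)f^{(n+1)}$, for polynomials $V(\tau,g)$ and $Y(\tau,g)$. With $x=\tau g$, these start at $(Y,V)=(0,1)$ and evolve by

$$\mathrm{grad}(a):(Y,V)\mapsto(Y+axV,\ (1-ax)V),\qquad \mathrm{self}(b):(Y,V)\mapsto(Y,\ (1-b\tau)V).$$

Let $R$ be a polynomial with only real roots and $R(0)=1$. Using $\deg R$ layers, we can then perform either of

$$(Y,V)\mapsto\big(Y+(1-R(x))V,\ R(x)V\big),\qquad (Y,V)\mapsto\big(Y,\ R(\tau)V\big). \tag{5}$$

Let $g_1\ge\dots\ge g_n$ be the nonzero eigenvalues of $FF^*$, with unit eigenvectors $\chi_i$. Define the finite measure $\nu=\mathbb E\sum_i\langle\chi_i,\Sigma\chi_i\rangle\delta_{g_i}$. For ideal networks, (4) becomes

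$$\mathcal E=\sum_j\mu_j\tau_j\int(1-Y(\tau_j,g))^2\,d\nu(g). \tag{6}$$

**Lemma A.1.** *For some $c>0$, $\int g^{-s}e^{cg}d\nu<\infty$ for every $s\ge0$. On some half-line $[g_0,\infty)$, $d\nu\ge ce^{-Cg}dg$.*

*Proof.* We have $g_1\le\sum_i\|f^{(i)}\|^2$, which has an exponential moment. For every $K$, the matrix $F^*F$ dominates $\sigma_K$ times a standard Wishart matrix with $K$ degrees of freedom. The diagonal entries of the inverse Wishart matrix have law $1/\chi^2_{K-n+1}$. Taking $K$ large gives every negative moment of $g_n$.

For the second claim, write $F^*F=\sigma_1\xi\xi^\top+K'$, where $\xi$ is standard Gaussian and independent of $K'\succeq0$. Choose $C_0$ with $\mathbb P(\|K'\|\le C_0)\ge1/2$. Condition on such a $K'$ and on $\xi/|\xi|$.

Then $g_1$ is a nondecreasing, $\sigma_1$-Lipschitz function of $|\xi|^2$, and it lies in $[\sigma_1|\xi|^2,\sigma_1|\xi|^2+C_0]$. Its law therefore dominates $ce^{-Cg}dg$ on $[2C_0,\infty)$. On that range, $\langle\chi_1,\phi_1\rangle^2\ge1-C_0/g_1\ge1/2$. ∎

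**Lemma A.2.** *Suppose two $m$-layer networks have scores that are polynomials of degree at most two in the inputs. Suppose the scores have $L^2$ norms at most $B\ge1$, and corresponding scores differ by at most $\Delta$ in $L^2$. Then $|\sqrt{\mathcal E}-\sqrt{\mathcal E'}|\le(CBm)^{m+1}\Delta$.*

*Proof.* Telescope the difference of the products in (3). After multiplication by $F$, there are at most $m^2$ terms, each with at most $m+1$ random factors, one of which is a score difference. Apply Hölder's inequality and the Gaussian moment bound $\|X\|_p\le p\|X\|_2$, valid for degree at most two and $p\ge2$. The triangle inequality in (4) finishes the proof. ∎

We use two families of polynomials:

$$p_i(v)=\prod_{l=1}^i\Big(1-\frac v{l^2}\Big),\qquad \psi_r(\sin^2\theta)=\frac{\sin^2r\theta}{r^2\sin^2\theta}.$$

Write $\|p\|_1$ for the sum of the absolute coefficients of $p$. Write $p\preceq G$ if each coefficient of $p$ is bounded in modulus by the corresponding coefficient of the power series $G$.

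**Lemma A.3.** *Let $v\ge0$.*

*(a) For $i\ge1$, $|p_i(v)|\le\min(1,v^{-1/2})e^{6v/i}$.*

*(b) For $0\le z<1$, $(1-z)\big|\sum_{i\ge0}z^ip_i(v)\big|\le1$.*

*(c) The polynomial $\psi_r$ has degree $r-1$, only real roots, and $\psi_r(0)=1$. On $[0,1]$ it satisfies $0\le\psi_r(z)\le\min(1,1/(r^2z))$. Also $\psi_r(z)\preceq\cosh(2r\sqrt z)$.*

*Proof.* Put $v=t^2$.

(a) If $v\le i^2/2$, use $p_i(v)=\frac{\sin\pi t}{\pi t}\prod_{l>i}(1-v/l^2)^{-1}$, where the product is at most $e^{2v/i}$. Otherwise $|p_i(v)|\le e^{\pi t}\le\min(1,1/t)e^{(\pi+1)t}$, and $t\le\sqrt2\,v/i$.

(b) We use the classical hypergeometric identity

$$\cos(2t\arcsin\sqrt z)=\sum_{i\ge0}\frac{(t)_i(-t)_i}{(1/2)_i\,i!}z^i, \tag{7}$$

where $(t)_i$ is the rising factorial. We have $p_i-p_{i-1}=(t)_i(-t)_i/i!^2$ and $\frac2\pi\int_0^{\pi/2}\sin^{2i}\theta\,d\theta=(1/2)_i/i!$. Therefore

$$(1-z)\sum_iz^ip_i(v)=\frac2\pi\int_0^{\pi/2}\cos\big(2t\arcsin(\sqrt z\sin\theta)\big)\,d\theta .$$

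(c) The roots are $\sin^2(\pi l/r)$ for $1\le l<r$, and the pointwise bounds follow from the definition. By (7) with $t=r$, the $i$th coefficient has modulus at most $2(2r)^{2i}/(2i+2)!\le(2r)^{2i}/(2i)!$. ∎

## Appendix B. Gradient Descent Proof

Here $1-Y=p(\tau g)$, where $p(x)=\prod_\ell(1-r_\ell x)$.

For the upper bound, take $p(x)=p_m(cmx)$ with $c$ small. By (2), (6) and Lemmas A.1 and A.3(a),

$$\mathcal E\le C\int(mg)^{-\zeta}e^{12c\tau_1g}\,d\nu\le Cm^{-\zeta}.$$

For the lower bound, Lemma A.1 gives

$$\mathcal E\ge c\int_0^\infty p(x)^2\sum_{j:\,g_0\tau_j\le x}e^{-Cx/\tau_j}\,dx\ge c'\int_0^\infty p(x)^2x^{\zeta-1}e^{-C'x}\,dx .$$

For small $x$, the second inequality uses the order $x^{-1/\alpha}$ admissible indices with $\tau_j\asymp x$. For the remaining $x$ it uses one fixed index.

Expanding in Laguerre polynomials gives

$$\min_{\deg p\le m,\ p(0)=1}\int_0^\infty p^2x^{\zeta-1}e^{-x}dx=\frac{\Gamma(\zeta)}{\sum_{i\le m}\binom{i+\zeta-1}{i}}=\frac{\Gamma(\zeta)}{\binom{m+\zeta}{m}}\asymp m^{-\zeta}.$$

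Finally, for a fixed $r\neq0$, we have $\mathcal E\ge c\int_{g_0}^\infty(1-r\tau_1g)^{2m}e^{-Cg}dg\to\infty$. This proves Theorem 3.2. ∎

## Appendix C. Resolution Lower Bound Proof

Constants in this appendix do not depend on $n$. We use two classical facts.

- If $G$ is entire of exponential type at most $2$ and $|G|\le G_*$ on $\mathbb R$, then $|G(z)|\le G_*e^{2|\operatorname{Im}z|}$, and $|G'|\le2G_*$ on $\mathbb R$ [14, Theorems 6.2.4 and 11.1.2].
- (Cartan's estimate [15, Chapter I, Theorem 11].) Let $f$ be holomorphic on $|z|\le2eR$ with $f(0)=1$, and let $0<\eta<1$. On $|z|\le R$, outside discs of total radius at most $4\eta R$,
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|=2eR}|f|.$$

**Lemma C.1.** *Fix $\Gamma\ge1$. There are $c,C>0$ with the following property. For $k\ge C$ and every real polynomial $p$ of degree at most $m$ with $p(0)=1$,*

$$\sum_j\tau_j\,p(\rho\tau_j)^2\,\mathbf 1\{|p(\rho\tau_j)|\ge\tfrac12\}\ge c\,(m^2k^\alpha)^{-\zeta} \tag{8}$$

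*for all $\rho\in[1/\Gamma,\Gamma]$ outside a set of Lebesgue measure at most $Ce^{-ck}$. If $k\ge Cm$, there are no exceptions.*

*Proof.* Put $\delta=m^{-2}k^{-\alpha}$, $t_j=\sqrt{\rho\tau_j/\delta}$ and $h(t)=t(t/m)^{2/\alpha}/k$. Uniformly in $\rho$,

$$t_j\asymp m(k/j)^{\alpha/2},\qquad t_j-t_{j+1}\asymp t_j/j\asymp h(t_{j+1}),\qquad \tau_j\asymp\delta^\zeta t_j^{2\zeta-1}(t_j-t_{j+1}). \tag{9}$$

*A multiplier.* Let $\gamma=2/(\alpha+2)$ and $a_l=\gamma(4m)^{-\gamma}l^{\gamma-1}$, so that $\sum_{l\le4m}a_l\le1$. Define

$$\Psi(t)=\frac{\sin t}t\prod_{l=1}^{4m}\frac{\sin a_lt}{a_lt},\qquad G(t)=p(\delta t^2)\Psi(t).$$

The function $G$ is even, has exponential type at most $2$, and tends to zero on $\mathbb R$. Since $G(0)=1$, its modulus on $\mathbb R$ attains a maximum $G_*\ge1$ at some $t_*\ge0$.

We first locate $t_*$. On the imaginary axis $|\Psi|\ge1$, so $|p(\delta t^2)|\le G_*e^{2m}$ on the segment $[-im,im]$. The Bernstein–Walsh inequality for this segment gives $|p(\delta t^2)|\le G_*(3et/m)^{2m}$ for $t\ge m$. Also $|\Psi(t)|\le(4m/(\gamma t))^{4m}$. Hence $t_*\le C_0m$.

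Counting the indices $l$ with $a_lt\ge e$ gives

$$|\Psi(t)|\le\min(1,1/t)\min\big(1,e^{1-c_1kh(t)}\big)\qquad(0<t\le2C_0m). \tag{10}$$

Set $h_*=h(t_*+1)$, so $h_*\le C(t_*+1)/k$. For large $k$ we have $t_1>t_*+1$. Let $c_0$ be a small constant.

*Case 1: $h_*\le c_0$.* The gaps of $(t_j)$ that meet $[0,t_*+1]$ have length at most $1/32$. On $[t_*+\frac18,t_*+\frac14]$ we have $|G|\ge1/2$, and so $|p(\delta t^2)|\ge\frac12\max(1,t)$. Summing the weights (9) over this interval proves (8) for every $\rho$. This case always holds when $k\ge Cm$.

*Case 2: $h_*>c_0$.* For large $k$ we now have $t_*\ge1$ and $h_*\le Ct_*/k$. For each $\rho$, some $t_j$ lies in

$$I=[t_*,t_*+C_1h_*]\subset[t_*,2t_*].$$

By (9), every such index satisfies $j\asymp t_*/h_*$.

Apply Cartan's estimate to $G(t_*+z)/G(t_*)$ with $R=C_1h_*$ and $\eta=e^{-c_2k}$. Outside a set $I'\subset I$ of measure $O(\eta h_*)$, it gives $|G|\ge\exp(-C(1+c_2k)h_*)$. Choose $c_2$ small and then $k$ large. Since $h\asymp h_*$ on $I$, (10) gives $|p(\delta t^2)|\ge t$ on $I\setminus I'$. By (9), a single $t_j\in I\setminus I'$ then proves (8).

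On $I$ we have $dt_j/d\rho\ge t_*/(2\Gamma)$. Each of the $O(t_*/h_*)$ relevant indices thus has $t_j\in I'$ only for a set of $\rho$ of measure $O(\eta h_*/t_*)$. The exceptional set has measure $O(\eta)$. ∎

*Proof of Theorem 3.4.* The error in (4) is linear in the query. Integrate out the query and keep only the $(\phi_1,\phi_1)$ entry of this linear map. This gives

$$\mathcal E\ge\sigma_1\,\mathbb E\sum_j\tau_j\big(\beta-q(\tau_j)\big)^2 .$$

Here $\beta=\|\Pi\phi_1\|^2$, and $q(\tau)=\langle F\mathbf c(\tau),\phi_1\rangle$ is computed with query $\phi_1$. The polynomial $q$ has degree at most $m$, and $q(0)=0$.

We have $\langle f^{(1)},\phi_1\rangle^2/\|f^{(1)}\|^2\le\beta\le1$. By pigeonholing, there is a deterministic $\beta_0\ge c$ such that the event $\mathcal B=\{\beta_0\le\beta\le\frac54\beta_0\}$ has probability at least $c_3>0$. On $\mathcal B$,

$$|\beta-q|\ge\tfrac12\beta_0|1-q/\beta_0|\quad\text{whenever}\quad|1-q/\beta_0|\ge\tfrac12. \tag{11}$$

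Apply Lemma C.1 to $p=1-q/\beta_0$ with $\rho=1$ and $k=Cm$. We obtain $\mathcal E\ge cm^{-(\alpha+2)\zeta}$ at every resolution.

Now let $N<\infty$. Let $\mathcal H$ be spanned by $\phi_1$ and the ranges of all $A_\ell$ and $A_\ell^*$. By (3), the coefficient of $\tau^i$ in $q$ is homogeneous of degree $2i$ in the projections of the context inputs onto $\mathcal H$. These projections are a linear image of a standard Gaussian vector $\xi\in\mathbb R^K$, with $K\le3nmN$. Thus

$$q(\tau)=\tilde q(\rho\tau),\qquad\rho=|\xi|^2/K,$$

where $\tilde q$ depends only on $\xi/|\xi|$ and is independent of $\rho$.

Choose $\Gamma$, independent of $K$, with $\mathbb P(\rho\notin[1/\Gamma,\Gamma])\le c_3/4$. On this interval the density of $\rho$ is at most $C\sqrt K$. Condition on $\tilde q$ and apply Lemma C.1 to $1-\tilde q/\beta_0$ with $k=C\log(2nmN)$. For large $C$, the exceptional set has probability at most $c_3/4$.

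So (8) and (11) hold together with probability at least $c_3/2$. This gives $\mathcal E\ge c(m^2k^\alpha)^{-\zeta}$. ∎

## Appendix D. Optimal Rate Proof

### D.1 Synthesizing a Polynomial in Two Variables

**Lemma D.1.** *Let $D$ be a sufficiently large integer, $d=D^2$, $M\ge1$, $0<a<1$ and $b>0$. Let $\delta_0,\dots,\delta_{M-1}$ be real polynomials of degree at most $D$ with*

$$\delta_i(0)=0,\qquad\|\delta_i\|_1\le e^{-d^2}a^D4^{-i}.$$

*There is an ideal network with $M(d+1)$ layers, whose parameters are at most $\max(a,b)$ in modulus, with the following properties. Write $v=b\tau$ and $x=\tau g$, and let $0\le x\le1/(2a)$. Then $V=p_M(v)\bar R(x)$ with $\bar R(x)=1+O(ax)$. If also $0\le v\le\min\{M^2/(9D),2^{D-2}\}$, then*

$$Y=(1+O(ax))\sum_{i<M}p_i(v)\delta_i(x)+O(ax).$$

*The implied constants are absolute.*

*Proof.* Put $q=2^{-1/D}$, $a_i=aq^i$ and $\eta=e^{-d^2}$. Define

$$R(z)=\prod_{l=1}^d\Big(1-\frac{lz}{d^4}\Big),\qquad U(z)=\prod_{i\ge0}R(q^iz)^{-1}.$$

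On the closed unit disc, $|\log R(z)|\le2|z|/d^2$. Since $1-q\ge1/(2D)$, it follows that $|\log U(z)|\le|z|/4$ there.

For $0\le i\le M$, let

$$U_i(x)=U(a_ix)+\sum_{i\le l<M}\delta_l(x).$$

On the complex disc $|a_ix|\le1$ we have $\sum_{l\ge i}|\delta_l(x)|\le2\eta2^{-i}$. Hence $U_{i+1}(x)/U_i(x)=R(a_ix)+O(\eta)$ on that disc. Let $R_i$ be the degree-$d$ Taylor polynomial of $U_{i+1}/U_i$. Then $R_i(0)=1$. By Cauchy's estimates, the coefficients of $R_i(z/a_i)$ differ from those of $R(z)$ by $O(\eta)$.

*The $R_i$ have real roots.* At the points $z=d^4/(l+\frac12)$, $0\le l\le d$, the polynomial $R$ alternates in sign and has modulus at least $(2d+1)^{-d}$. The perturbation there is $O(\eta d(2d^4)^d)$, which is smaller. So $R_i$ has $d$ real roots. Moreover $|\log R_i(x)|\le3|a_ix|/d^2$ on $|a_ix|\le1$, so the reciprocal roots have modulus at most $a$.

*The network.* For $i=0,\dots,M-1$, apply the first operation in (5) with $R_i$, followed by $\mathrm{self}(b/(i+1)^2)$. The claim on $V$ holds with $\bar R=\prod_iR_i$.

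Put $\hat U_i=U_M/\prod_{i\le l<M}R_l$. Since $\hat U_{i+1}=R_i\hat U_i$, we have exactly

$$Y=\hat U_0^{-1}\sum_{i<M}p_i(v)\big(\hat U_i-\hat U_{i+1}\big). \tag{12}$$

On $|a_ix|\le1$ we have $|\log\hat U_i|\le|a_ix|/4$. In particular $\hat U_0=1+O(ax)$.

By downward induction, $\hat U_i$ and $U_i$ agree modulo $x^{d+1}$. Both are bounded by $2$ on that disc. The Schwarz lemma gives

$$|\hat U_i-U_i|\le4(a_ix)^{d+1}\le4ax\,2^{-Di}.$$

Also $|p_i(v)|\le(1+v)^i\le2^{(D-1)i}$. Removing the hats inside the sum in (12) therefore costs $O(ax)$.

*Cancellation.* Write $U(z)=\sum_lc_lz^l$, where $|c_l|\le2$. Then

$$\sum_{i<M}p_i(v)(U_i-U_{i+1})=\sum_{i<M}p_i(v)\delta_i(x)+\sum_{l\ge1}c_l(ax)^l\Big[(1-q^l)\sum_{i<M}q^{li}p_i(v)\Big].$$

By Lemma A.3(a,b), each bracket has modulus at most $1+q^Me^{6v/M}$. This is at most $2$ because $v\le M^2/(9D)$. The last sum is therefore $O(ax)$. ∎

### D.2 Interpolating with Real Roots

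**Lemma D.2.** *Let $K\ge2$ and $\Lambda\ge K\log K$, and let $y_1,\dots,y_K$ be real with $|y_j|\le e^\Lambda$. There is a polynomial $p$ of degree $O(\Lambda)$, all of whose roots are real and at least $c\Lambda^{-\alpha}$, such that*

$$p(0)=1,\qquad p(\tau_j)=y_j\ \ (j\le K),\qquad|p(\tau_j)|\le2\ \ (j>K).$$

*Proof.* Let $J=\lceil C_1\Lambda\rceil$ and $B(\tau)=\prod_{i\le J}(1-\tau/\tau_i)$. Set

$$p(\tau)=B(\tau)\Big(1+\sum_{j\le K}\frac{c_j\tau}{\tau-\tau_j}\Big),\qquad c_j=\frac{y_j}{\tau_jB'(\tau_j)}.$$

This has the required values at $0,\tau_1,\dots,\tau_K$.

Consider $|\tau_jB'(\tau_j)|=\prod_{i\ne j}|1-\tau_j/\tau_i|$. Every factor is at least $c/K$, and all but $O(K)$ factors are at least $2$. Taking $C_1$ large therefore makes $K^2\max_j|c_j|$ as small as we wish.

For a small constant $c$, the intervals $\tau_j[1-c/K,1+c/K]$, $j\le K$, are disjoint and each contains only one eigenvalue. For $\tau\ge0$ outside their interiors, the bracket defining $p$ lies in $(0,2)$. Since $|B(\tau_j)|\le1$, this gives the bound for $j>K$.

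If $c_j\ne0$, the bracket tends to $-\infty$ on one side of $\tau_j$, so $p$ has a root in the $j$th interval. If $c_j=0$, then $\tau_j$ is a root. Together with $\tau_{K+1},\dots,\tau_J$, these are $J$ distinct real roots, and $\deg p\le J$. ∎

### D.3 Proof of Theorem 3.3

Fix $0<\varepsilon<1/20$ and let $k$ be a large integer. Constants may depend on $\varepsilon$. We build an ideal network with $O(k^{1+10\varepsilon})$ layers and parameters at most $k^C$.

Any such network has $|Y(\tau_j,g)|\le(k^C(1+g))^{k^2}$. By Lemma A.1, the range $g>k^3$ contributes $O(e^{-ck^3})$ to (6). All pointwise estimates below are for $g\le k^3$.

**Step 1: the target.** Let $r=\lceil k^\varepsilon\rceil$ and $s=\lceil(\alpha+2)/\varepsilon\rceil$. With $c$ small, put

$$\Phi(g)=1-p_r(crg/s)^s .$$

Its degree is $D=rs\asymp k^\varepsilon$. By Lemmas A.1 and A.3(a),

$$\Phi(0)=0,\qquad\|\Phi\|_1\le e^D,\qquad\int(1-\Phi)^2d\nu=O(k^{-\alpha-2}). \tag{13}$$

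Set

$$\lambda=D^4,\qquad M=D^5k,\qquad\omega=e^{-D^8k},\qquad a=k^{-\alpha-5}.$$

Let $k'$ be the first index with $\tau_{k'}\le\tau_k/4$, so that $k'=O(k)$. Define

$$P(\tau)=\prod_{j\le k}\Big(1-(1-\omega)\frac\tau{\tau_j}\Big),\qquad H(\tau)=Q(\tau)\big(1-\psi_k(\tau/\tau_k)\big)^\lambda,$$

where $Q$ is the degree-$k$ Taylor polynomial of $1/P$.

The series $1/P$ has positive coefficients, so $0\le PQ\le1$ on $[0,\tau_k]$. On $[0,\tau_k/4]$,

$$1-PQ\le2^{-k}P(\tau)/P(2\tau)\le(3/4)^k .$$

Put $h_j=P(\tau_j)H(\tau_j)$ for $j>k$, and $h_j=0$ for $j\le k$. Then $h_j\in[0,1]$, and Lemma A.3(c) gives

$$1-h_j\le(3/4)^k+\min\Big(1,\frac{\lambda\tau_k}{k^2\tau_j}\Big)\qquad(j>k'). \tag{14}$$

**Step 2: expanding the target.** Let $b_0=(24(\lambda+1)k)^2/\tau_k$. Choose $b\in[b_0,2b_0]$ such that

$$|1-b\tau_j/i^2|\ge k^{-4}\qquad(1\le i\le M,\ j\le k'). \tag{15}$$

This is possible because each of the $o(k^3)$ pairs excludes a fraction $O(k^{-4})$ of the interval.

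The polynomial $H$ has degree less than $M$ and vanishes to order at least $\lambda\ge D$ at zero. With $v=b\tau$, we can therefore write

$$H(\tau)\Phi(g)=\sum_{l=1}^D\Phi_l\,x^l\,\frac{H(\tau)}{\tau^l}=\sum_{i<M}p_i(v)\delta_i(x).$$

By Newton's interpolation formula, the coefficient of $p_i(v)$ in $H(\tau)/\tau^l$ is

$$\frac{(-1)^i\,i!^2}{2\pi\sqrt{-1}}\oint_{|v|=16(i+1)^2}\frac{H(v/b)\,(b/v)^l}{\prod_{t=1}^{i+1}(v-t^2)}\,dv. \tag{16}$$

For $t\le k$, the coefficient of $(\tau/\tau_k)^t$ in $Q$ is at most $\binom{k+t-1}t\le(2k)^{2t}/(2t)!$. Combining this with Lemma A.3(c),

$$H\preceq\cosh\big(2(\lambda+1)k\sqrt{\tau/\tau_k}\big)\preceq\cosh(\sqrt v/12).$$

Since $H$ vanishes to order $\lambda$, on the contour we have

$$|H|\le4^{-\lambda}\cosh\big(2(i+1)/3\big)\le4^{-\lambda}2^{i+1}.$$

Each factor in the denominator of (16) has modulus at least $15(i+1)^2$. So (16) has modulus at most $3b^D4^{-\lambda}(2/15)^i$. Because $b/a\le k^C$, for large $k$ we get

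$$\|\delta_i\|_1\le3(eb)^D4^{-\lambda}4^{-i}\le e^{-\lambda}a^D4^{-i}.$$

This is the hypothesis of Lemma D.1. Its condition on $v$ holds for $\tau\le\tau_k$, since $b\tau_k=O(D^8k^2)$.

**Step 3: the small eigenvalues.** Use self layers to multiply $V$ by $P(\tau)$, and then run the network of Lemma D.1. This takes $O(D^7k)$ layers and gives, for all $j$,

$$Y(\tau_j,g)=h_j\Phi(g)+O(k^{-\alpha-2})(1+|\Phi(g)|). \tag{17}$$

For $j>k$ this follows from the lemma. For $j\le k$, the product $P(\tau_j)$ contains the factor $\omega$, so $|Y|\le\omega\,k^{O(D^7k)}$, which is negligible.

At this point $V(\tau_j,g)=\pi_j\bar R(x)$, where $\pi_j=P(\tau_j)p_M(b\tau_j)$. The eigenvalue gaps and (15) give

$$|\pi_j|\ge\omega(c/k)^kk^{-4M}\ge\omega^2\qquad(j\le k').$$

For $j>k'$, Lemma A.3(a) gives $|\pi_j|\le e^M$.

**Step 4: the large eigenvalues.** For $j\le k'$ and $x=\tau_jg$, expand

$$(1-h_j)\Phi(g)=\sum_{i=0}^{D-1}y_{ij}\,\omega x(1-\omega x)^i .$$

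By (13), $|y_{ij}|\le(2e/(\omega\tau_j))^D\le\omega^{-2D}$. Replace each $y_{ij}$ of modulus less than $1$ by $1$. This changes the sum by $O(D\omega x)$.

Put $y_{-1,j}=\pi_j$. For $i=0,\dots,D-1$, do the following:

1. Multiply $V$ by the polynomial of Lemma D.2 that takes the values $y_{ij}/y_{i-1,j}$ at $\tau_j$, $j\le k'$.
2. Apply $\mathrm{grad}(\omega)$.

The ratios have modulus at most $\omega^{-2D-2}$, so we may take $\Lambda=O(D^9k)$. These rounds use $O(D^{10}k)$ layers in all.

For $j\le k'$, the $i$th gradient layer receives $V=y_{ij}(1-\omega x)^i\bar R(x)$. The total added to $Y$ is thus

$$\bar R(x)\big[(1-h_j)\Phi(g)+O(D\omega x)\big].$$

For $j>k'$, the total added is $O(D2^De^M\omega x)$, which is negligible. So (17) now holds with $h_j$ replaced by $1$ for $j\le k'$.

Combining (2), (6), (13) and (14),

$$\mathcal E\le Ck^{-\alpha-2}+C(\lambda\tau_k/k^2)^\zeta\le Ck^{-(\alpha+2)\zeta+4\varepsilon}.$$

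**Step 5: finite resolution.** Given $m$, take $k\asymp m^{1/(1+10\varepsilon)}$ so that the network has at most $m$ layers, and pad it with zero layers. Let $\Pi_N$ project onto $\phi_1,\dots,\phi_N$. Make the replacements

$$\mathrm{self}(b)\ \to\ A=\frac bN\Sigma_N^{-1},\qquad\mathrm{grad}(a)\ \to\ A=a\Big(\Pi_N+\frac{\sigma_{>N}}N\Sigma_N^{-1}\Big).$$

These operators have rank at most $N$. Each score error is a centered sum over independent Gaussian coordinates. Since $\sum_{i>N}\sigma_i^2\le C/N$, its $L^2$ norm is at most $m^CN^{-1/2}$.

By Lemma A.2, $\sqrt{\mathcal E}$ changes by at most $m^{Cm}N^{-1/2}$. This is negligible for $N\ge m^{C_\varepsilon m}$. Rescaling $\varepsilon$, and enlarging $C_\varepsilon$ to cover small $m$, completes the proof. ∎

## Appendix E. Whitening and Pre-Training Proofs

*Proof of Proposition 3.5.* Fix an eigenvector of $T$ with eigenvalue $\tau>0$. The label components divided by $\sqrt\tau$ have the law of

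$$y_i=w\cdot\xi_i+\epsilon_i .$$

Here $\xi_i\in\mathbb R^N$ are the whitened inputs, and $w\sim\mathcal N(0,\mathrm{diag}(\sigma_1,\dots,\sigma_N))$ is independent of them. The vector $\epsilon$ is independent of both, and is centered with covariance $\sigma_{>N}I$. The prediction is $\hat w\cdot\xi_{n+1}$, where $\hat w\in\mathrm{span}(\xi_1,\dots,\xi_n)$. The normalized loss is $\mathbb E|\hat w-w|^2+\sigma_{>N}$.

(a) The span is a uniformly random subspace of dimension at most $n$, independent of $w$. Hence $\mathbb E|\hat w-w|^2\ge(1-n/N)\mathbb E|w|^2$. Sum over the eigenvectors of $T$.

(b) Let $nr_\ell$ run over the reciprocal roots of

$$p(\tau)=\psi_{\lfloor m/2\rfloor}(\tau/\tau_k)\prod_{j\le k}(1-\tau/\tau_j)^{\lfloor m/(2k)\rfloor},$$

and set the remaining steps to zero. Note that $\|p\|_1\le k^{C_0m}$.

With $W=\frac1n\sum_i\xi_i\xi_i^\top$, we have $\hat w=(I-p(\tau W))w_{\rm LS}$. The least-squares estimator $w_{\rm LS}$ satisfies

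$$\mathbb E|w_{\rm LS}-w|^2=\frac{N\sigma_{>N}}{n-N-1}\le\sigma_{>N}.$$

Let $\eta=k^{-C_1k}$, and suppose $\|W-I\|\le\eta$. Then

$$\|p(\tau_jW)\|\le k^{C_2m}\eta^{m/(4k)}\quad(j\le k),\qquad\|p(\tau_jW)\|\le\min\Big(1,\frac{C\tau_k}{m^2\tau_j}\Big)\quad(j>k),$$

with $C_2$ independent of $C_1$. For large $C_1$, (2) gives the claimed bound on this event.

By Gaussian sample covariance concentration, the complementary event has probability at most $2e^{-c\eta^2n}$, provided $\eta^2n\ge CN$. In all cases,

$$|\hat w|\le k^{C_3m}(1+\|W\|)^m|y|/\sqrt n,$$

where $y=(y_1,\dots,y_n)$. The fourth moment of the right side is at most $k^{C_4m}$, because $n\ge m+N$. By Cauchy–Schwarz, the complementary event contributes a negligible amount once the constant in $n\ge(m+N)k^{Ck}$ is large. ∎

*Proof of Corollary 3.6.* Replacing $A_\ell$ by $\Pi_NA_\ell\Pi_N$ changes each score by $O(B\sqrt{\sigma_{>N}})$ in $L^2$. Take

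$$N=\big\lceil(Cm\log(Bm))^{1/\gamma}\big\rceil$$

with $C$ large. By Lemma A.2, $\sqrt{\mathcal E}$ changes by less than half the square root of the bound in Theorem 3.4. Since $\log(2nmN)\le C'(\log m+\log\log B)$, the first claim follows.

Along a gradient flow $\theta(t)$, we have $dL/dt=-\|\dot\theta\|^2$. Hence $\|\theta(t)-\theta(0)\|\le\sqrt{tL(\theta(0))}$. Comparing with the zero network in Lemma A.2 gives $L(\theta(0))\le m^{Cm}$. Therefore

$$\|A_\ell(t)\|\le(m+\sqrt t\,m^{Cm})^3,$$

and the first claim applies. ∎
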